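# Reconciling Model Multiplicity Without Harming Bystanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Two predictive models may recommend different actions to one decision-maker and identical actions to another. We ask what reconciling the models from $n$ samples costs the second decision-maker, whom we call a *bystander*. The answer depends on the number of outcomes $d$. For $d=2$, no unanimous recommendation has to change. For $d=3$, some must change, but a deterministic algorithm harms no bystander with high probability. For $d\ge4$, every algorithm that settles the other decision-makers' disputes can be forced to harm a bystander by $\Omega(1/\sqrt n)$. We also determine the minimax rates. Suppose that the models disagree on at most an $\eta$ fraction of the population for each of $m$ decision-makers. For large $n$, the optimal worst-case harm is $\Theta(\sqrt{\eta\log m/n})$ when $d=3$, and $\Theta(\sqrt{\min\{1,m\eta\}\log m/n})$ for every $d\ge4$. A fourth outcome can therefore multiply the sample complexity by $1/\eta$.

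## 1 Introduction

Consider a hospital whose departments share one diagnostic model, each choosing its action according to its own loss function. The hospital holds two candidate models and wants to replace them by a single one. For each department, the candidates recommend different actions for only a few patients. For some departments they never differ.

Du, Ngo and Wu (2024) formulate this problem and propose an algorithm, ReDCal, that patches the models wherever their best-response actions disagree. Their bound on the increase in loss is the same for every decision-maker, however little the models disagreed for that decision-maker at the start.

With a single decision-maker, small disagreement clearly helps. If the recommendations differ on mass $\eta$, choosing the empirically better model costs about $\sqrt{\eta/n}$. With several decision-makers, a patch made for one of them moves a prediction that all the others use. This leads to our question.

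> *Can models be reconciled so that each decision-maker pays only for their own disagreement?*

We show that this is possible in general exactly when there are at most three outcomes.

| Outcomes | Must unanimous decisions change? | Unavoidable harm to bystanders | Minimax harm, large $n$ |
|---|---|---|---|
| $d=2$ | never | none | $O(\sqrt{\eta\log m/n})$ |
| $d=3$ | sometimes | none, with high probability | $\Theta(\sqrt{\eta\log m/n})$ |
| $d\ge4$ | sometimes | $\Omega(1/\sqrt n)$ | $\Theta(\sqrt{\min\{1,m\eta\}\log m/n})$ |

**Overview of Paper.**

- In Section 2, we define bystanders and harm. We show that ReDCal can harm a bystander by a constant, and that freezing unanimous decisions does not solve the problem.
- In Section 3, we introduce a geometric update called a *pinhole* and give two algorithms for $d\le3$. The first is deterministic and protects bystanders exactly. The second is randomized and attains the minimax rate. Both handle any number of models.
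- In Section 4, we prove matching lower bounds. For $d\ge4$, they also cover algorithms that, like ReDCal, return two models which agree only up to a margin.

### 1.1 Related Work

**Model multiplicity.** Roth, Tolbert and Weinstein (2023) reconcile probability forecasts. Du et al. (2024) add downstream losses, using decision calibration (Zhao et al., 2021). Globus-Harris et al. (2025) ensemble models for downstream optimization. Benyamine et al. (2026) give a population-level condition under which an update harms no user, together with approximate finite-sample certificates. To our knowledge, the dependence of harm on each user's initial disagreement has not been studied.

**Omniprediction and multi-objective learning.** Competing with several models under many losses is a case of omniprediction (Gopalan et al., 2022). For $k$ models and $m$ arbitrary bounded losses, the best general rate we know of is $\sqrt{\log(km)/n}$. See Noarov et al. (2023), Okoroafor, Kleinberg and Kim (2025), and the recent account by Liu, Luo and Ratliff (2026). We improve this rate by a factor $\sqrt\eta$ for $d\le3$, and show that no such improvement exists for $d\ge4$ once $m\ge1/\eta$. The faster rates of Chernov and Vovk (2009) and Liu et al. (2026) require mixability, which finite-action losses generally lack. Rivkin, Okoroafor and Kim (2026) separate two outcomes from three through the size of infinite loss classes. Our separation is between three and four, and appears with just four losses.

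**Techniques.** For a single loss, disagreement-dependent rates follow from second-order regret bounds (Cesa-Bianchi, Mansour and Stoltz, 2007; Gaillard, Stoltz and van Erven, 2014). Algorithm 2 combines their multiplicative update with the minimax step of multi-objective learning (Lee et al., 2022). Cancelling a variance term against a predicted gain is a standard route to fast rates, used for omniprediction by Liu et al. (2026). Our contribution is a prediction that supplies this gain to all unanimous decision-makers at once. The factor $\log m$ in our lower bounds comes from Assouad's method (see Tsybakov, 2009) with losses indexed by sign patterns, as in Liu et al. (2026) and Rivkin et al. (2026). The new part is the construction that transfers the cost to bystanders.

## 2 Problem Formulation

**Notation.** Pairs $(x,y)$ are drawn from an unknown distribution $\mathcal D$. The label $y$ is one of $d$ outcomes, written as a one-hot vector, and $\Delta$ is the probability simplex in $\mathbb R^d$. We take the feature space $\mathcal X$ to be countable to avoid questions of measurability. We write $[u,c]$ for a line segment and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

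### 2.1 Predictors and Downstream Losses

A loss $\ell$ assigns a vector $\ell_a\in[0,1]^d$ to each of finitely many actions. The best response $\pi_\ell(z)$ to $z\in\Delta$ is the first action minimizing $\langle z,\ell_a\rangle$. With this tie-breaking rule, each set $\{z:\pi_\ell(z)=a\}$ is convex.

The decision loss and Brier score of a predictor $g:\mathcal X\to\Delta$ are
$$L_\ell(g)=\mathbb E\langle y,\ell_{\pi_\ell(g(x))}\rangle,\qquad B(g)=\mathbb E\|g(x)-y\|_2^2 .$$
If $g$ is randomized, these expectations include its randomness, and all decision-makers see the same draw. The Bayes predictor $f^*(x)=\mathbb E[y\mid x]$ minimizes every $L_\ell$.

### 2.2 Disagreement and Harm

An algorithm receives models $f_1,\dots,f_k$, a family $\mathcal L$ of at most $m$ losses, and $n$ i.i.d. samples from $\mathcal D$.

**Definition 2.1 (Bystanders and harm).** Let $D_\ell(x)=0$ if the actions $\pi_\ell(f_1(x)),\dots,\pi_\ell(f_k(x))$ are all equal, and $D_\ell(x)=1$ otherwise. The *disagreement mass* of $\ell$ is $\eta_\ell=\mathbb E D_\ell(x)$. We call $\ell$ a *bystander* if $\eta_\ell=0$. The *harm* of $g$ is
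$$\mathrm{Harm}_\ell(g)=L_\ell(g)-\min_iL_\ell(f_i).$$

**Definition 2.2 (Minimax harm).** For $k=2$, let
$$\mathcal H_d(n,m,\eta)=\inf_{\text{algorithms}}\ \sup_{\mathcal D,f_1,f_2,\mathcal L}\ \mathbb E\max_{\ell\in\mathcal L}\mathrm{Harm}_\ell(g).$$
The supremum is over instances with $|\mathcal L|\le m$ and $\eta_\ell\le\eta$ for all $\ell$. The output $g$ may be randomized.

### 2.3 Limitations of Prior Works

Both examples below use *threshold losses*. For an outcome $j$ and a threshold $t$, waiting costs $1-t$ if $j$ occurs, acting costs $t$ if it does not, and the other costs are zero. Under a distribution $z$, acting saves $z_j-t$.

**Patching the disagreement event.** ReDCal looks for a loss whose two best responses differ, with at least one model preferring its own action by more than a margin $\alpha$. On that event, it shifts one model by its mean residual, choosing the model that estimates the loss gap less accurately. It then restores decision calibration to tolerance $\beta$.

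**Theorem 2.3.** *There is an instance with $d=3$ and two losses on which ReDCal, run on the true distribution with $\alpha=0.1$ and any $\beta>0$, increases a bystander's loss by $0.075$.*

*Proof.* Use threshold $0.3$ on outcome 1 and threshold $0.15$ on outcome 2. Take two equally likely individuals:

| | $f_1$ | $f_2$ | $f^*$ | patched $f_1$ |
|---|---|---|---|---|
| $x_1$ | $(.1,.1,.8)$ | $(.5,.1,.4)$ | $(.5,0,.5)$ | $(.5,.2,.3)$ |
| $x_2$ | $(.1,.2,.7)$ | $(.5,.2,.3)$ | $(.5,.5,0)$ | $(.5,.3,.2)$ |

The second loss is a bystander. The first disagrees everywhere with margin $0.2$, so ReDCal adds $(.4,.1,-.5)$ to $f_1$. The patched model has constant best responses and zero mean residual, so it is exactly decision calibrated. The only remaining disagreement has margin $0.05$, and the algorithm stops. The bystander now acts at $x_1$, at a cost of $0.15/2$. ∎

This example also shows that item 3 of Theorem 3.2 in the May 2024 version of Du et al. needs an amendment when there are several losses. Its proof treats the old action as constant on the patched event, which is guaranteed only for the loss defining that event. We do not use that theorem.

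**Freezing unanimous decisions.** One could protect bystanders by never changing a unanimous action. Every ensemble that takes convex combinations of the models has this property, even with input-dependent weights. The next example, a version of the discursive dilemma (List and Pettit, 2002), rules out this approach.

**Theorem 2.4.** *There is an instance with $d=3$ and three losses on which every randomized predictor that preserves unanimous actions harms some decision-maker by at least $0.05$.*

*Proof.* Take one individual with $f_1=(0,\frac12,\frac12)$, $f_2=(\frac12,0,\frac12)$ and $f^*=(\frac12,\frac12,0)$. Decision-maker $j$ has threshold $0.4$ on outcome $j$. Both models tell the third to act. Any prediction $z$ that does the same has $\min\{z_1,z_2\}\le0.3$. Hence one of the first two decision-makers waits with probability at least $1/2$. Waiting costs that decision-maker $0.1$ more than following the better model. ∎

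## 3 Reconcile with Pinholes

We must sometimes overturn a unanimous decision, and we want to do so only when the change is certain to do no harm. Let $F(x)$ be the convex hull of $f_1(x),\dots,f_k(x)$, and think of $C$ as a set of plausible label distributions. Proofs for this section are in Appendices A and B.

**Definition 3.1 (Pinhole).** A point $g$ is a *pinhole* for sets $F$ and $C$ if

1. for every $u\in F$ there is $c\in C$ with $g\in[u,c]$, and
2. for every $c\in C$ there is $u\in F$ with $g\in[u,c]$.

**Lemma 3.2.** *Any two nonempty compact convex sets $F,C$ in the plane have a pinhole. If both lie on one line, it can be chosen in $F$.*

For disjoint sets that are not collinear, the pinhole is the crossing point of their inner common tangents. The lemma fails in three dimensions, where a segment and a disjoint ball have no pinhole.

**Lemma 3.3.** *Let $g$ be a pinhole for $F(x)$ and $C\subseteq\Delta$. Fix a loss $\ell$ and a model $i$, and put $r=\ell_{\pi_\ell(g)}-\ell_{\pi_\ell(f_i(x))}$. Then:*

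1. *$\langle c,r\rangle\le0$ for some $c\in C$.*
2. *If $D_\ell(x)=0$, then $\langle c,r\rangle\le0$ for every $c\in C$.*

So if $C$ contains the truth, a decision-maker facing a disagreement loses at most the $\ell_1$-diameter of $C$, and the others lose nothing. The pinhole does not depend on the losses.

### 3.1 The Pinhole Procedure

Partition $\mathcal X$ into classes according to the *action profile* $(\pi_\ell(f_i(x)))_{\ell,i}$. Let $S$ be the number of classes. With $K$ actions per loss, $S\le K^{km}$.

> **Algorithm 1: Pinhole Reconcile**
>
> **Input:** models, losses, sample, $\delta\in(0,1)$. Set $\Lambda=\ln(7S/\delta)$.
>
> For each class $P$:
> 1. Let $n_P$ be its number of samples and $\hat p_P$ their mean label.
> 2. Let $C_P=\{c\in\Delta:\|c-\hat p_P\|_\infty\le\sqrt{\Lambda/(2n_P)}\}$, with $C_P=\Delta$ if $n_P=0$.
> 3. Pick any $x_P\in P$. On all of $P$, predict a pinhole for $F(x_P)$ and $C_P$.

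**Theorem 3.4.** *Let $d\le3$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for all $\ell\in\mathcal L$,*
$$\mathrm{Harm}_\ell(g)\le6\sqrt{\frac{\eta_\ell\,S\ln(7S/\delta)}{n}}.$$
*In particular, no bystander is harmed. If $d=2$ and the pinholes are chosen in $F(x_P)$, no unanimous action is ever changed.*

### 3.2 Finite Sample Analysis for Many Decision-Makers

The number of classes can be large, so we next replace $S$ by a logarithm. Fix $\tau\in(0,1/4]$ and a finite set $Z\subset\Delta$ such that every point of $\Delta$ is within total variation distance $\tau$ of $Z$. For $z\in Z$, let $g_z(x)$ be a pinhole for $F(x)$ and
$$C_z=\{c\in\Delta:\mathrm{TV}(c,z)\le2\tau\}.$$

We track a set $I$ of at most $k(m+1)$ objectives. For each loss and model, the objective $j=(\ell,i)$ has
$$r_j(x,g,y)=\langle y,\ell_{\pi_\ell(g)}-\ell_{\pi_\ell(f_i(x))}\rangle,\qquad D_j(x)=D_\ell(x).$$
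For each model, the Brier objective $j=(\mathrm{Br},i)$ has
$$r_j(x,g,y)=\tfrac12\big(\|g-y\|_2^2-\|f_i(x)-y\|_2^2\big),\qquad D_j(x)=3\tau.$$
In both cases $|r_j|\le1$ and $0\le D_j\le1$. Define
$$s_j=r_j+\tfrac\tau2r_j^2-7\tau D_j .$$

> **Algorithm 2: Weighted Pinhole Reconcile**
>
> **Input:** models, losses, samples $(x_t,y_t)_{t\le n}$, $\tau$. Set $W_{1,j}=1$ for all $j\in I$.
>
> For $t=1,\dots,n$:
> 1. For any $x$, let $Q_t(x)$ be a distribution $Q$ on $Z$ minimizing $\max_y\mathbb E_{z\sim Q}\sum_jW_{t,j}\,s_j(x,g_z(x),y)$.
> 2. Set $X_{t,j}=\frac\tau{16}\mathbb E_{z\sim Q_t(x_t)}\,s_j(x_t,g_z(x_t),y_t)$ and $W_{t+1,j}=W_{t,j}(1+X_{t,j})$.
>
> **Output:** the predictor that, given $x$, draws $t$ uniformly from $[n]$, draws $z\sim Q_t(x)$, and predicts $g_z(x)$.

For $d=3$, each evaluation of $Q_t$ is a linear program with $O(\tau^{-2})$ variables.

**Theorem 3.5.** *Let $d\le3$, $\delta\in(0,1)$ and $\Lambda=\ln(k(m+1)/\delta)$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies:*

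1. *For every $\ell\in\mathcal L$,*
$$\mathrm{Harm}_\ell(g)\le8\tau\eta_\ell+\frac{32\Lambda}{\tau n}.$$
2. *Its Brier score is close to that of the best model:*
$$B(g)\le\min_iB(f_i)+48\tau^2+\frac{64\Lambda}{\tau n}.$$

*For arbitrary $d$, a variant satisfies item 1 with $\eta_\ell$ replaced by $\mathbb E\max_{\ell'}D_{\ell'}(x)$.*

**Remark 3.6.** If all $\eta_\ell\le\eta$ and $n\ge64\Lambda/\eta$, then $\tau=2\sqrt{\Lambda/(\eta n)}$ gives harm at most $32\sqrt{\eta\Lambda/n}$. Item 1 also holds unchanged for any $d$ if all loss differences between actions are affine functions of the same two statistics of $y$, such as its first two moments. One takes the pinhole in the plane of those statistics and predicts any preimage in $\Delta$. Lemma 3.3 uses only these images.

## 4 Lower Bounds

The last sentence of Theorem 3.5 charges each decision-maker for everyone's disagreement. We now show that this is necessary for $d\ge4$.

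We allow the weaker output of Du et al., which is a pair $(g_1,g_2)$ with
$$\mathrm{Harm}_\ell=\max_{i\in\{1,2\}}\,[L_\ell(g_i)-L_\ell(f_i)].$$
Let $\mathrm{Dis}^\alpha_\ell$ be the probability that the two outputs have different best responses and at least one prefers its own action by more than $\alpha$. A single predictor is the case $g_1=g_2$, where $\mathrm{Dis}^\alpha_\ell=0$ and the two definitions of harm coincide.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following hold for $m\ge8$, $\eta\in(0,1]$ and $n\ge C\log^5m/\eta$.*

1. *$\mathcal H_3(n,m,\eta)\ge c\sqrt{\eta\log m/n}$.*
2. *Let $d\ge4$ and $\varepsilon_0=c\eta^2/\log^3m$. Suppose an algorithm guarantees $\mathbb E\,\mathrm{Harm}_\ell\le\varepsilon_0$ and $\mathbb E\,\mathrm{Dis}_\ell^{\varepsilon_0}\le\varepsilon_0$ for all $\ell$, on all instances with at most $m$ losses and disagreement masses at most $\eta$. Then on one such instance, some **bystander** has*
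$$\mathbb E\,\mathrm{Harm}_\ell\ge c\sqrt{\frac{\min\{1,m\eta\}\log m}{n}}.$$

The tolerance $\varepsilon_0$ does not shrink with $n$. Settling the disputes even to a fixed accuracy therefore costs a bystander order $1/\sqrt n$. For $m=8$ and $\eta=1$, the construction reduces to one individual and four two-action losses.

That smallest case shows the idea. The models differ along one direction of the simplex. Two decision-makers, each preferring a different model, can both be satisfied only if the prediction moves along a second direction. Both models lie in a thin wedge between the decision boundaries of two bystanders, and the required move passes the tip of this wedge. One bystander's action must then change. Which change is harmless depends on the sign of a third coordinate of the truth, whose size is about $1/\sqrt n$. These three directions are available once there are four outcomes. The full proof is in Appendix C.

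**Corollary 4.2.** *For $m\ge8$, $\eta\in(0,1]$ and $n\ge C\log^7m/\eta^4$,*
$$\mathcal H_3(n,m,\eta)=\Theta\Big(\sqrt{\tfrac{\eta\log m}{n}}\Big),\qquad \mathcal H_d(n,m,\eta)=\Theta\Big(\sqrt{\tfrac{\min\{1,m\eta\}\log m}{n}}\Big)\quad(d\ge4).$$
*All constants are absolute. In particular, they do not depend on $d$.*

## 5 Conclusion

With at most three outcomes, the statistical cost of reconciliation can be confined to the decision-makers for whom the models disagree. With four or more, a shared predictor can pass the combined cost of all disputes to a decision-maker who had none.

Our results are worst-case, and the hard loss family depends on $n$. The rate-optimal algorithm is randomized, and it controls the Brier score up to a vanishing error without guaranteeing a strict decrease. We leave open whether a deterministic predictor attains the same rate, and what the exact rates are below the sample size in Corollary 4.2.

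## A Proofs of Section 3: Pinholes and Algorithm 1

### A.1 Proof of Lemma 3.2

Any point of $F\cap C$ is a pinhole. If $F$ and $C$ are disjoint intervals of a line, the endpoint of $F$ nearest to $C$ is a pinhole. Assume from now on that the sets are disjoint and not contained in one line.

Choose affine coordinates $(\xi,\zeta)$ with $\zeta<0$ on $F$ and $\zeta>0$ on $C$. On $F\times C$, the slope
$$\frac{\xi(c)-\xi(u)}{\zeta(c)-\zeta(u)}$$
attains a maximum $b_+$ at some $(u_+,c_+)$ and a minimum $b_-$ at some $(u_-,c_-)$. We have $b_+>b_-$, since otherwise the sets would be collinear.

Let $\varphi$ be $\xi-b_+\zeta$, shifted by a constant so that it vanishes at $u_+$ and $c_+$. Let $\psi$ be $b_-\zeta-\xi$, shifted so that it vanishes at $u_-$ and $c_-$. By extremality, $\varphi(c)\le\varphi(u)$ and $\psi(c)\le\psi(u)$ for all $u\in F$ and $c\in C$. Hence
$$\varphi,\psi\ge0\ \text{ on }F,\qquad\varphi,\psi\le0\ \text{ on }C.$$
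Since $b_+\ne b_-$, the pair $(\varphi,\psi)$ is an affine coordinate system. Let $g$ be its origin.

Take $u\in F$. If $u=g$, any $c$ works. Otherwise, the zero set of $\chi=\psi(u)\varphi-\varphi(u)\psi$ is the line through $g$ and $u$. We have $\chi(c_+)\ge0\ge\chi(c_-)$, so this line contains a point $c\in[c_+,c_-]\subseteq C$. The coordinates of $u$ are nonnegative and those of $c$ are nonpositive, so $g\in[u,c]$. Exchanging the roles of $F$ and $C$ gives the second condition. ∎

If $F,C\subseteq\Delta$, the pinhole lies in $\Delta$ by convexity.

### A.2 Proof of Lemma 3.3

Suppose $g=(1-\lambda)u+\lambda c$, where $\lambda\in[0,1]$ and $\pi_\ell(u)=\pi_\ell(f_i(x))$. If $\lambda=0$, then $r=0$. Otherwise, optimality of the two best responses gives $\langle g,r\rangle\le0\le\langle u,r\rangle$. In both cases $\langle c,r\rangle\le0$.

For item 1, take $u=f_i(x)$ and use the first pinhole condition. For item 2, convexity of best-response regions shows that every $u\in F(x)$ has the same best response. The second pinhole condition then covers every $c\in C$. ∎

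### A.3 Proof of Theorem 3.4

Consider a class $P$ of mass $\mu_P>0$, and let $p_P=\mathbb E[y\mid x\in P]$. Conditionally on $n_P$, Hoeffding's inequality gives $p_P\in C_P$ except with probability $6e^{-\Lambda}$. If $n\mu_P\ge8\Lambda$, the Chernoff bound gives $n_P\ge n\mu_P/2$ except with probability $e^{-\Lambda}$. These statements hold for all classes with probability at least $1-\delta$. Assume that they do.

Fix $\ell$ and $i$. The vector $r$ of Lemma 3.3 is constant on $P$, so $P$ contributes $\mu_P\langle p_P,r\rangle$ to $L_\ell(g)-L_\ell(f_i)$. If $D_\ell=0$ on $P$, this contribution is nonpositive by item 2 of the lemma. Otherwise, item 1 gives
$$\langle p_P,r\rangle\le\min\Big\{1,\,6\sqrt{\Lambda/(2n_P)}\Big\}\le6\sqrt{\Lambda/(n\mu_P)}.$$
The last step also holds when $n\mu_P<8\Lambda$, because its right side then exceeds 1.

The classes with $D_\ell=1$ have total mass $\eta_\ell$, so the sum of $\sqrt{\mu_P}$ over them is at most $\sqrt{S\eta_\ell}$. This proves the bound. For $d=2$, a prediction in $F(x_P)$ preserves unanimous actions by convexity. ∎

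## B Proofs of Section 3.2: Finite Sample Analysis

We first show that if the label distribution were known, one candidate would satisfy all objectives.

**Lemma B.1.** *For every $x$ and $q\in\Delta$, there is $z\in Z$ such that $\mathbb E_{y\sim q}\,s_j(x,g_z(x),y)\le0$ for all $j\in I$.*

*Proof.* Choose $z$ with $\mathrm{TV}(q,z)\le\tau$, and put $g=g_z(x)$. Then $C_z$ contains $(1-\tau)q+\tau y$ for every outcome $y$, and every $c\in C_z$ has $\mathrm{TV}(c,q)\le3\tau$. Fix $j$, and write $r(y)=r_j(x,g,y)$ and $R=\mathbb E_qr$.

*Case 1: a loss with $D_\ell(x)=0$.* Let $b=\max_yr(y)$. Item 2 of Lemma 3.3 gives $(1-\tau)R+\tau b\le0$. If $b\le0$, then $\mathbb E_q|r|=-R$. If $b>0$, then $R<0$ and
$$\mathbb E_q|r|=2\,\mathbb E_q\max\{r,0\}-R\le2b-R\le-2R/\tau.$$
Since $r^2\le|r|$, both possibilities give $R+\frac\tau2\mathbb E_qr^2\le0$.

*Case 2: a loss with $D_\ell(x)=1$.* Item 1 of Lemma 3.3 gives $R\le6\tau$. Therefore $R+\frac\tau2\mathbb E_qr^2\le7\tau$.

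*Case 3: a Brier objective.* Let $u=f_i(x)$ and $b=\|g-u\|_2$. Then $r(y)=\langle g-u,\frac{g+u}2-y\rangle$, so $r^2\le2b^2$. Choose $c\in C_z$ with $g\in[u,c]$. Then $\langle g-u,g-c\rangle\le0$ and $\|c-q\|_2\le3\sqrt2\,\tau$. It follows that
$$R=-\tfrac12b^2+\langle g-u,g-c\rangle+\langle g-u,c-q\rangle\le-\tfrac12b^2+3\sqrt2\,\tau b.$$
Using $\tau\le1/4$, we obtain
$$R+\tfrac\tau2\mathbb E_qr^2\le-\tfrac14b^2+3\sqrt2\,\tau b\le18\tau^2\le7\tau D_j.\qquad∎$$

### B.1 Proof of Theorem 3.5

**Weights.** We have $|s_j|\le3$, so $|X_{t,j}|\le1/2$ and all weights stay positive. By Lemma B.1 and the minimax theorem, the finite game in step 1 has value at most zero. Thus $\sum_jW_{t,j}X_{t,j}\le0$. The total weight never increases, and so $W_{n+1,j}\le|I|$.

**Passing to the population.** Let $\mathbb E_t$ denote expectation given the first $t-1$ samples. For $|X|\le1/2$ we have $1/(1+X)\le1-X+2X^2$. Hence
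$$\mathbb E_t\Big[\frac1{1+X_{t,j}}\Big]\le\exp\big(-\mathbb E_t[X_{t,j}-2X_{t,j}^2]\big).$$
Iterating over $t$, the random variable
$$\frac1{W_{n+1,j}}\exp\Big(\sum_{t=1}^n\mathbb E_t[X_{t,j}-2X_{t,j}^2]\Big)$$
has expectation at most 1. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\sum_{t=1}^n\mathbb E_t[X_{t,j}-2X_{t,j}^2]\le\ln|I|+\ln(|I|/\delta)\le2\Lambda\qquad\text{for all }j.\tag{1}$$

**Removing the second-order term.** Since $\tau\le1/4$, we have $s_j^2\le4r_j^2+98\tau^2D_j$, and therefore
$$s_j-\tfrac\tau8s_j^2\ge r_j-8\tau D_j.$$
By Jensen's inequality,
$$X_{t,j}-2X_{t,j}^2\ge\tfrac\tau{16}\,\mathbb E_{z\sim Q_t(x_t)}[r_j-8\tau D_j].$$
The map $Q_t$ depends only on the first $t-1$ samples, and the output $g$ is the uniform mixture over $t$. So (1) gives
$$\mathbb E\,r_j(x,g(x),y)\le8\tau\,\mathbb ED_j(x)+\frac{32\Lambda}{\tau n}.$$
The loss objectives give item 1. The Brier objectives, multiplied by two, give item 2.

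**Arbitrary $d$.** Drop the Brier objectives and replace every $D_j$ by $D^*=\max_\ell D_\ell$. Put $g_z(x)=f_1(x)$ if $D^*(x)=0$, and $g_z(x)=z$ otherwise. In the first case every $s_j$ is zero. In the second, $\mathbb E_{y\sim z}r_j\le0$, so $\mathbb E_{y\sim q}r_j\le2\tau$ whenever $\mathrm{TV}(q,z)\le\tau$. Thus Lemma B.1 still holds, and the rest of the proof is unchanged. ∎

## C Proofs of Section 4: Lower Bounds

### C.1 The Common Construction

**Coordinates.** For $z\in\Delta$, put $\xi=32z_1-8$ and $\zeta=32z_2-8$. If $d\ge4$, also put $t=32z_3-8$. We specify model predictions and label distributions by coordinates in $[-2,2]$. The remaining probability goes to outcome 3 if $d=3$, and to outcome 4 if $d\ge4$. Each outcome used then has probability at least $1/16$. The algorithm's predictions may lie anywhere in $\Delta$.

**Payoffs.** Each decision-maker has a default action with payoff 0. The other payoffs are affine functions of the coordinates, with coefficients of absolute value at most 3. Setting loss $=\frac12-c_0\cdot$ payoff, with $c_0=1/500$, gives losses in $[0,1]$. Write $\mathrm{Reg}_\ell(g)=L_\ell(g)-L_\ell(f^*)$. Every individual contributes a nonnegative amount to this regret.

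**Blocks.** Let $J=\lfloor\log_2m\rfloor-2\ge1$. The population has $J$ blocks, each of mass $M/J$, where $M\in[\eta,1]$ is chosen later. The remaining mass sits on one individual for whom $f_1=f_2=f^*$, with all coordinates zero. Set
$$a_i=\frac iJ,\qquad\rho=\frac1{4J},\qquad\gamma=\sqrt{\frac J{Mn}},\qquad w_i=2a_i\xi-a_i^2-\zeta.$$
The assumption on $n$ ensures $\gamma\le1/(8J^2)$.

For $u\in[0,\rho]$ and $|\omega|\le\gamma$, let $P_i(u,\omega)$ be the point $(\xi,\zeta)$ with $\xi=a_i+u$ and $w_i=\omega$. It lies in $[0,5/4]\times[-2,2]$. For a hidden vector $\theta\in\{\pm1\}^J$, every label distribution in block $i$ has
$$(\xi,\zeta)=P_i(\rho,\theta_i\gamma).$$
Nothing else in the instance will depend on $\theta$.

**Losses.** Define the offsets
$$e_i=\gamma/2\quad(d=3),\qquad e_i=\tfrac\gamma2(\xi-a_i-\rho/3)\quad(d\ge4).$$
For each $\sigma\subseteq[J]$, include two decision-makers $A^+_\sigma$ and $A^-_\sigma$. Each has one non-default action for every $i\in\sigma$. Its payoff is $w_i-e_i$ for $A^+_\sigma$, and $w_i+e_i$ for $A^-_\sigma$. This uses $2^{J+1}\le m/2$ losses.

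At $P_i(u,\omega)$ we have $|e_i|\le\gamma/2$. For $i'\ne i$, we have $|e_{i'}|\le\gamma$ and
$$w_{i'}=\omega+(\xi-a_i)^2-(\xi-a_{i'})^2\le\gamma-\frac1{2J^2}\le-3\gamma.$$
So at these points, actions belonging to other blocks have payoff at most $-2\gamma$.

Given $\theta$, write $A^+$ for $A^+_{\{i:\theta_i=1\}}$ and $A^-$ for $A^-_{\{i:\theta_i=-1\}}$. The bounds above identify their optimal actions on the blocks.

- For $A^+$, action $i$ is optimal on each block with $\theta_i=1$, by a payoff gap of at least $\gamma/2$. The default is optimal on the other blocks.
- For $A^-$, the default is optimal on every block. The gap is at least $\gamma/2$ on blocks with $\theta_i=-1$.

**Lemma C.1.** *Let $\theta$ be uniform, and let $g$ be learned from $n$ samples. Suppose $\Pr[e_i(g(x))>0\mid x\in\text{block }i]\ge1/2$ for every $i$, where the probability includes $\theta$ and the sample. Then*
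$$\mathbb E\big[\mathrm{Reg}_{A^+}(g)+\mathrm{Reg}_{A^-}(g)\big]\ge\frac{c_0}{16}\sqrt{\frac{MJ}n}.$$

*Proof.* Given the sample, define
$$p_i^+=\Pr[(w_i-e_i)(g(x))<0\mid\text{block }i],\qquad p_i^-=\Pr[(w_i+e_i)(g(x))>0\mid\text{block }i].$$
These are functions of the sample alone. When $e_i(g(x))>0$, at least one of the two events occurs. Hence $\mathbb E[p_i^++p_i^-]\ge1/2$.

If $\theta_i=1$, the first event prevents $A^+$ from taking action $i$. If $\theta_i=-1$, the second prevents $A^-$ from taking the default. Therefore
$$\mathrm{Reg}_{A^+}(g)+\mathrm{Reg}_{A^-}(g)\ge\frac{c_0\gamma M}{2J}\sum_{i=1}^Jp_i^{\theta_i}.\tag{2}$$

Flipping $\theta_i$ changes two label probabilities by $\gamma/16$ each, and only on block $i$. The $\chi^2$-divergence between the two label distributions is at most $\gamma^2/8$. The KL divergence between the two sample distributions is thus at most $n(M/J)\gamma^2/8=1/8$.

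By Pinsker's inequality and convexity, the laws of the sample given $\theta_i=1$ and given $\theta_i=-1$ are within total variation distance $1/4$. Each is within $1/8$ of their average, so
$$\mathbb E\,p_i^{\theta_i}\ge\tfrac12\big(\mathbb E[p_i^++p_i^-]-\tfrac14\big)\ge\tfrac18.$$
Substituting into (2) gives $c_0\gamma M/16$, as claimed. ∎

### C.2 Proof of Theorem 4.1, Item 1

Take $M=\eta$, with one individual per block. On block $i$, put $f_1=P_i(0,-\gamma)$ and $f_2=P_i(0,\gamma)$. The models coincide outside the blocks, so every disagreement mass is at most $\eta$.

The model $f_2$ induces the optimal actions for $A^+$, and $f_1$ induces the optimal actions for $A^-$. For these two losses, harm therefore equals regret. Since $e_i>0$ everywhere, Lemma C.1 applies to every algorithm. The expected maximum harm, averaged over $\theta$, is at least $\frac{c_0}{32}\sqrt{\eta J/n}$. Finally, $J=\Theta(\log m)$. ∎

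### C.3 Proof of Theorem 4.1, Item 2

**Individuals.** Let
$$N=J\cdot\min\Big\{\Big\lfloor\frac m{4J}\Big\rfloor,\Big\lceil\frac1\eta\Big\rceil\Big\},\qquad\nu=\min\Big\{\eta,\frac1N\Big\},\qquad M=N\nu.$$
Since $J\le m/4$, these choices satisfy
$$N\le\frac m4,\qquad N\le\frac{2J}\eta,\qquad\nu\ge\frac\eta{2J},\qquad M\ge\max\Big\{\eta,\ \frac{\min\{1,m\eta\}}8\Big\}.\tag{3}$$
Create individuals $x_1,\dots,x_N$ of mass $\nu$, divided equally among the blocks. Let $i(j)$ be the block of $x_j$. Put $t_j=j/N$ and $s=1/(4N)$. With $i=i(j)$, define
$$f_1(x_j)=(P_i(0,0),\,t_j-s),\qquad f_2(x_j)=(P_i(0,0),\,t_j+s),\qquad f^*(x_j)=(P_i(\rho,\theta_i\gamma),\,t_j).$$

**Bystanders.** The models differ only in $t$, so every $A^\pm_\sigma$ is a bystander. At $P_i(0,0)$ we have $w_i=0$ and $e_i<0$. Hence both models induce the optimal actions for $A^+$ and for $A^-$.

**Disputes.** For each $j$, add two decision-makers $T_j^+$ and $T_j^-$. Each has one non-default action, which we call acting, with payoff
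$$h_j^\pm=\pm(t-t_j)+s\big(\xi-a_{i(j)}-2\rho/3\big).$$
There are now at most $m/2+2N\le m$ losses.

At any $x_{j'}$ with $j'\ne j$, evaluate $h_j^\pm$ at $f_1$, $f_2$ and $f^*$. The first term has the same sign at all three points and magnitude at least $3s$. The second has magnitude below $2s$. Both models therefore induce the optimal action there.

At $x_j$, the true payoff of acting is $s\rho/3>0$ for both decision-makers. Only $f_2$ tells $T_j^+$ to act, and only $f_1$ tells $T_j^-$ to act. Thus both have disagreement mass $\nu\le\eta$. Moreover, $f_2$ is optimal everywhere for $T_j^+$, and $f_1$ is optimal everywhere for $T_j^-$.

**Settling a dispute forces a move.** Let $\kappa=c_0s\rho/3=c_0/(48NJ)$. By (3), we have $\varepsilon_0\le\kappa\nu/6$ if the constant $c$ is small enough. Fix $\theta$ and $j$, and consider three events at $x_j$:

1. $T_j^-$ does not act under $g_1$.
2. $T_j^+$ does not act under $g_2$.
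3. The outputs disagree for $T_j^+$ with margin greater than $\varepsilon_0$.

If either of the first two events has probability $p$, the corresponding expected harm is at least $\kappa\nu p$. If the third has probability $p$, the expected disagreement is at least $\nu p$. By the assumed guarantees, each event has probability at most $1/6$.

Suppose none occurs. Then $h_j^-(g_1)\ge0$. Also, under $g_1$, the decision-maker $T_j^+$ either acts or prefers the default by at most $\varepsilon_0$ in loss. So $h_j^+(g_1)\ge-\varepsilon_0/c_0\ge-s\rho/3$. Adding the two inequalities gives
$$2s\big(\xi(g_1)-a_{i(j)}-2\rho/3\big)\ge-s\rho/3.$$
Hence $\xi(g_1)-a_{i(j)}\ge\rho/2$, which implies $e_{i(j)}(g_1)>0$.

**Conclusion.** This holds with probability at least $1/2$ for every $\theta$ and $j$, so Lemma C.1 applies to $g_1$. For some $\theta$, one of the bystanders $A^+,A^-$ therefore has
$$\mathbb E\,\mathrm{Reg}(g_1)\ge\frac{c_0}{32}\sqrt{\frac{MJ}n}.$$
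Since $f_1$ is optimal for this bystander, its harm is at least this regret. The bound on $M$ in (3) completes the proof. ∎

### C.4 Proof of Corollary 4.2

**Upper bounds.** Let $\bar\eta=\eta$ if $d=3$, and $\bar\eta=\min\{1,m\eta\}$ if $d\ge4$. Put $\Lambda_0=1+\ln(2(m+1))$. Algorithm 2 and its variant do not depend on $\delta$, so integrating the tail bound of Theorem 3.5 gives
$$\mathbb E\max_\ell\mathrm{Harm}_\ell(g)\le8\tau\bar\eta+\frac{32\Lambda_0}{\tau n}.$$
The choice $\tau=2\sqrt{\Lambda_0/(\bar\eta n)}$ is at most $1/4$ by the assumption on $n$. It gives the bound $32\sqrt{\bar\eta\Lambda_0/n}$.

**Lower bounds.** The case $d=3$ is item 1 of Theorem 4.1. For $d\ge4$, a single predictor has no residual disagreement, so item 2 gives
$$\mathcal H_d(n,m,\eta)\ge\min\Big\{\varepsilon_0,\ c\sqrt{\bar\eta\log m/n}\Big\}.$$
The second term is the smaller one when $n\ge\log^7m/\eta^4$. ∎
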